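# Optimal Subproblem Counts for Rank $k$ Global Optimization under Affine Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a lower semicontinuous function over a bounded part of a convex set in $R^k$ that is accessible only through linear subproblems, as in Tuy's theory of generalized rank $k$ problems. No convexity is required of the objective or of its level sets. For fixed $k\ge2$ and fixed conditioning of the initial data, an annexation method finds an $\varepsilon$-feasible point whose value is at most the optimum, using $O(\varepsilon^{-(k-1)/2})$ subproblems. If the argument of the objective undergoes a uniformly random affine perturbation of small size $\sigma\ge\varepsilon$, the expected number falls to $O(\sigma^{-(k-1)/2}\log(2\sigma/\varepsilon))$, for every objective. Both orders are optimal, even among randomized methods. Auxiliary computations in $R^k$, including minimization of the objective over polytopes, are not counted.

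**Key words.** Generalized Rank $k$ Property, polyhedral annexation, smoothed complexity, global optimization.

## 1. Introduction

Many nonconvex problems depend on their variables only through a few quantities, whose linear combinations are easy to optimize. How many of these easy problems must be solved to certify a global minimum?

EXAMPLE 1. Minimize $\psi(f_1(x),\dots,f_k(x))$ over a convex set, where the $f_j$ are convex and $\psi$ is nondecreasing. For a product of positive factors $\psi$ is quasiconcave. For a sum of products it usually is not.

EXAMPLE 2. Minimize a convex function over a convex set under additional nonconvex constraints on $k-1$ convex functions, for instance several multiplicative constraints.

Tuy [1] introduced the Generalized Rank $k$ Property for such situations. It requires a complementary convex structure: in a suitable image space, the upper level sets of the objective must be convex. His main theorem states that polyhedral annexation then either stops at a global minimizer or produces a sequence whose cluster points are global minimizers. It gives no rate.

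Later work includes finite algorithms for polyhedral data [2] and approximation schemes polynomial in $1/\varepsilon$, for quasiconcave objectives [3] and for other low-rank objectives [4]. The order $\varepsilon^{-(k-1)/2}$ is classical in polyhedral approximation [5]. Corresponding rates are known for sandwich methods [6, 7] and for cutting planes in smooth d.c. programming [8]. Much faster convergence is familiar near smooth nondegenerate minimizers, with constants depending on the minimizer [9]. Closest to our subject is the work of Kelner and Nikolova [10], who applied smoothed analysis [11] to low-rank quasiconcave minimization. They bound the number of vertices in a randomly perturbed projection of certain polytopes, so their approach needs both polyhedrality and quasiconcavity.

The purpose of this paper is to strengthen Tuy's theorem, for compact feasible sets, by means of a different annexation rule using the same subproblems. We drop the convexity of the level sets and use only convexity of the image set. Our main result is that a random affine perturbation of size $\sigma$ reduces the expected number of subproblems to
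$$O\big(\sigma^{-(k-1)/2}\log(2\sigma/\varepsilon)\big).$$
The constant depends only on $k$ and on the conditioning of the initial data. The objective may be any lower semicontinuous function, and the convex set need not be smooth or polyhedral. We also prove a matching lower bound. To our knowledge no logarithmic bound of this generality was available.

Section 2 describes the problem class and Section 3 the algorithm. Section 4 proves convergence and the upper and lower bounds. Section 5 returns to the examples.

## 2. Rank $k$ Problems and Their Perturbations

Let $k\ge2$, let $G$ be a nonempty compact set, and let $\varphi:G\to R^k$ be continuous. Let $K\subset R^k$ be a pointed polyhedral cone, possibly $\{0\}$. Write $W^*=\{v:\langle v,t\rangle\le1\ \forall t\in W\}$ for the polar of $W$, and $B$ for the Euclidean unit ball. As in [1], we assume that for every $v\in K^*$ we can solve
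$$SP(v)\qquad \text{maximize }\langle v,\varphi(x)\rangle\quad\text{subject to }x\in G.$$
Put
$$D=\operatorname{conv}\varphi(G)+K,\qquad Q=D^* .$$
A vector $v\in K^*$ belongs to $Q$ exactly when the value of $SP(v)$ is at most 1.

DEFINITION 1. *Initial data of conditioning $\rho\ge1$* consist of

(i) finitely many points $x^i\in G$ such that $P_1=\operatorname{conv}\{\varphi(x^i)\}+K$ contains $\rho^{-1}B$;

(ii) a polytope $I_1\subset Q$ containing some ball of radius $\rho^{-1}$.

We assume that such data are given. In Examples 1 and 2, after scaling, $\rho$ depends only on $k$ (see Section 5). The set $Q$ is a convex body with $0\in Q\subset\rho B$, and
$$D=\{y:p(y)\le1\},\qquad\text{where } p(y)=\max_{v\in Q}\langle v,y\rangle .$$

Let $Z=[-1,1]^k$ and let $\psi:Z\to R\cup\{+\infty\}$ be lower semicontinuous. For $\sigma>0$ let $\mathcal G_\sigma$ be the set of affine maps $g(t)=At+b$ for which all entries of $A-\mathrm{Id}$ and $b$ lie in $[-\sigma,\sigma]$. We take $\sigma\le1/(4k)$. Then each $g\in\mathcal G_\sigma$ is invertible, and
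$$g(Z/2)\subset Z,\qquad g^{-1}(Z)\subset2\sqrt k\,B. \tag{1}$$
Our problem is
$$(P_g)\qquad \text{minimize }\psi(z)\quad\text{subject to } z\in Z\cap g(D).$$
Its feasible set is compact and contains $g(0)$. The unperturbed problem has $g=\mathrm{Id}$.

DEFINITION 2. An *$\varepsilon$-solution* of $(P_g)$ is a point $y\in(1+\varepsilon)D$ with $g(y)\in Z$ and $\psi(g(y))\le\min(P_g)$.

The next proposition relates this to the original variables.

PROPOSITION 1. *Suppose that $\varphi(G)\subset Z/2$, that $\psi\circ g$ is nondecreasing along the directions of $K$, and that one of the following holds:*

(a) *$\psi$ is quasiconcave;*

(b) *$G$ is convex, and $\sum\lambda_i\varphi(x^i)\in\varphi(\sum\lambda_ix^i)+K$ for every convex combination.*

*Then $\min(P_g)=\min_{x\in G}\psi(g(\varphi(x)))$. If moreover $\psi$ is $L$-Lipschitz, an $\varepsilon$-solution $y$, together with a representation $y/(1+\varepsilon)\in\sum\lambda_i\varphi(x^i)+K$ by a convex combination, yields $x\in G$ whose value is within $2\sqrt kL\varepsilon$ of this minimum.*

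*Proof.* Let $t\in\sum\lambda_i\varphi(x^i)+K$ and $g(t)\in Z$. Take for $x$ the best $x^i$ in case (a), and $\sum\lambda_ix^i$ in case (b). Then $\psi(g(\varphi(x)))\le\psi(g(t))$, which proves the first claim. For $t=y/(1+\varepsilon)$, the point $g(t)$ lies on the segment $[g(0),g(y)]\subset Z$, within $2\sqrt k\varepsilon$ of $g(y)$. This proves the second. ∎

REMARK 1. Case (a), with $\psi$ continuous, corresponds to condition (i′) of [1] after the lineality space of the cone is factored out. Case (b) places no convexity requirement on $\psi$. The results of Sections 3 and 4 need none of the hypotheses of Proposition 1.

## 3. How to Solve the Problem

Below, $c$ denotes positive constants that depend only on $k$ and $\rho$ and may change from line to line. We write $a\lesssim b$ for $a\le cb$, and $a\approx b$ for $a\lesssim b\lesssim a$.

For a convex body $W$, let $|W|$ be its volume, $s(W,y)=\max_{v\in W}\langle v,y\rangle$ its support function, and $w(W,y)=s(W,y)+s(W,-y)$ its width function. Its *caps* are
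$$X(W,y,\delta)=\{v\in W:\langle v,y\rangle\ge s(W,y)-\delta\}.$$
We use four standard facts (see, e.g., [12]).

**(F1)** For $\lambda\ge1$, the cap $X(W,y,\lambda\delta)$ lies in a homothetic copy of $X(W,y,\delta)$ with ratio $\lambda$. The centre is any maximizer of $\langle\cdot,y\rangle$ on $W$.

**(F2)** If an affine function is nonnegative on $W$, its maximum on $W$ is at most $k+1$ times its value at the centroid.

**(F3)** If $W'\subset W$ are convex bodies with $|W'|\ge\theta|W|$, then $w(W,\cdot)\le(k/\theta)\,w(W',\cdot)$. Equivalently, $W-W\subset(k/\theta)(W'-W')$. Indeed, if $a$ is the largest area of a section of $W$ orthogonal to a unit vector $u$, then $|W|\ge a\,w(W,u)/k$ and $|W'|\le a\,w(W',u)$.

**(F4)** (John) $W$ lies in the $k$-fold concentric enlargement of its largest inscribed ellipsoid. In particular $|W-W|\lesssim|W|$.

Let $E$ be this ellipsoid and $E'$ its concentric copy of half the size. By (F4) and affine invariance there is $c_1=c_1(k)>0$ with the following property. A largest simplex in $E'$ has volume at least $c_1|W|$, and so does the part of $E$ in any open halfspace that meets $E'$. Fix
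$$\theta=\min\{c_1/2,\ \rho^{-2k}\}.$$

Order $Z$ by writing $z\prec z'$ when $(\psi(z),z_1,\dots,z_k)$ lexicographically precedes $(\psi(z'),z'_1,\dots,z'_k)$. Every nonempty compact subset of $Z$ has a least point. Let $z(g)$ be the least point of $Z\cap g(D)$.

We maintain polytopes $I_h\subset Q\subset S_h$. Here $S_h=P_h^*\subset K^*$, and $P_h\subset D$ is the polyhedron annexed so far. Step 1 below is the usual outer approximation step, as in [2]. Step 3 resembles the shallow cuts used to round a convex body [13]. Step 2 chooses the scale at which the rounding is done.

ALGORITHM (tolerance $\varepsilon\ge0$)

*Initialization.* Take $P_1$ and $I_1$ from Definition 1.

*Iteration $h=1,2,\dots$*

*Step 1.* Let $z_h$ be the least point of $Z\cap g(I_h^*)$ and put $y_h=g^{-1}(z_h)$. If $s(S_h,y_h)\le1+\varepsilon$, stop and return $y_h$.

*Step 2.* Let $\delta_h$, the *scale* of the iteration, be the largest integer power $\delta$ of 2 such that
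$$|I_h\cap X(S_h,y_h,\delta)|<\theta\,|X(S_h,y_h,\delta)|. \tag{2}$$

*Step 3.* For $W=X(S_h,y_h,\delta_h)$ take a largest simplex in $E'$, and solve $SP(v)$ at its $k+1$ vertices.

*Step 4.* Add the images under $\varphi$ of these solutions to the points generating $P_h$, obtaining $P_{h+1}$. Let $I_{h+1}$ be the convex hull of $I_h$ and those vertices of the simplex that lie in $Q$.

The algorithm does not use $\sigma$. Since $D\subset I_h^*$, we always have
$$z_h\preceq z(g). \tag{3}$$
At termination $y_h\in(1+\varepsilon)P_h$. So the output is an $\varepsilon$-solution with a representation as in Proposition 1.

REMARK 2. Only Step 3 involves $G$, and only its subproblems are counted. Step 1 minimizes $\psi$ over a known polytope in $R^k$. For concave $\psi$ this is a search among vertices. In general its cost depends on $\psi$.

PROPOSITION 2. *In a nonterminal iteration the scale $\delta=\delta_h$ is well defined, and*
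$$\varepsilon/2<\delta<4\rho\sqrt k,\qquad |p(y_h)-1|\le2\delta. \tag{4}$$
*The cap $X_h=X(S_h,y_h,2\delta)$ satisfies*
$$|X_h\cap Q|\ge\theta|X_h|,\qquad X_h\cap Q\subset X(Q,y_h,2\delta)\subset X(S_h,y_h,4\delta). \tag{5}$$
*There are pairwise disjoint sets $R_h\subset X_h$ with $|R_h|\gtrsim|X_h|$.*

*Proof.* Put $s=s(S_h,y_h)>1+\varepsilon$. For $\delta\ge4\rho\sqrt k$ the cap in (2) is all of $S_h$, and (2) fails because $|I_h|\ge\rho^{-2k}|S_h|$. For $\delta<s-1$ the cap misses $I_h$, since $s(I_h,y_h)\le1$, and (2) holds. This gives the existence of $\delta_h$ and its bounds.

By maximality (2) fails at $2\delta_h$, which gives the volume bound in (5). In particular $I_h$ meets $X_h$. Hence both $1$ and $p(y_h)$ lie in $[s-2\delta_h,s]$. The rest of (4) and (5) follows.

Let $W$ be as in Step 3. Suppose that a vertex $v$ of the simplex is outside $Q$. The image $t$ of the solution of $SP(v)$ then has $\langle v,t\rangle>1$. The part of $E$ where $\langle\cdot,t\rangle>1$ has volume at least $c_1|W|$, misses $I_h$, and is removed from $S_h$. If instead all vertices are in $Q$, the whole simplex lies in $I_{h+1}$, and by (2) its part outside $I_h$ has volume at least $(c_1-\theta)|W|$.

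In both cases a set $R_h\subset W$ of volume at least $\theta|W|$ leaves the decreasing sequence of sets $S_h\setminus I_h$. So the $R_h$ are disjoint. Finally $|W|\ge2^{-k}|X_h|$ by (F1). ∎

## 4. Convergence and Complexity

### (I) THE MAIN THEOREM

THEOREM 1. *Let $k\ge2$, let initial data of conditioning $\rho$ be given, and let $\psi$ be lower semicontinuous on $Z$. Let $0<\sigma\le1/(4k)$ and $g\in\mathcal G_\sigma$.*

(i) *For $\varepsilon=0$, either the Algorithm stops with a global minimizer $z_h$ of $(P_g)$, or every cluster point of $\{z_h\}$ is a global minimizer.*

(ii) *For $0<\varepsilon\le1$, it returns an $\varepsilon$-solution after at most $c\,\varepsilon^{-(k-1)/2}$ subproblems.*

(iii) *For $0<\varepsilon\le\sigma$, the number of subproblems is bounded by a measurable function of $g$ whose mean, for $g$ uniform on $\mathcal G_\sigma$, is at most*
$$c\,\sigma^{-(k-1)/2}\log(2\sigma/\varepsilon).$$

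*The constant $c$ depends only on $k$ and $\rho$.*

To prove (iii) we cover a neighbourhood of the boundary of $D$ by cells, separately for each scale. A cell can receive only $O(\sigma^{-(k-1)/2})$ iterations of that scale. The main step is to show that, on average, only $O(1)$ cells contain a point better than the optimum.

### (II) ITERATIONS OF ONE SCALE

The grouping in the next proof is Dudley's construction [5].

PROPOSITION 3. *Let $J$ be a set of iterations of scale $\delta$. Let $Y\subset Q$ be a convex body and let $\Delta\gtrsim\delta$. Suppose that $X(Q,y_h,2\delta)\subset Y$ and $w(Y,y_h)\approx\Delta$ for all $h\in J$. Then $\#J\lesssim(\Delta/\delta)^{(k-1)/2}$.*

*Proof.* It suffices to treat finite $J$. Let $v_h$ be the centroid of $X_h\cap Q$. By (5), $v_h\in Y$ and $p(y_h)-\langle v_h,y_h\rangle\le2\delta$.

By (F4), choose affine coordinates for $v$ in which $B\subset Y\subset kB$, and the dual linear coordinates for $y$. In these coordinates $|y_h|\approx\Delta$. With $n_h=y_h/|y_h|$ we have
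$$\langle v_h,n_h\rangle\ge s(Y,n_h)-c\delta/\Delta. \tag{6}$$
So $v_h+n_h\in Y+B$ lies within $c\delta/\Delta$ of the boundary of $Y+B$. For $r\lesssim1$ this boundary is covered by $O(r^{1-k})$ balls of radius $r$, as one sees by projecting onto it a net of an enclosing sphere. We can therefore split $J$ into $O((\Delta/\delta)^{(k-1)/2})$ classes, within each of which the points $v_h+n_h$ have mutual distances $\lesssim\sqrt{\delta/\Delta}$.

For $i,j$ in one class,
$$\langle v_i-v_j,n_i\rangle+\langle v_j-v_i,n_j\rangle\le\tfrac14|(v_i+n_i)-(v_j+n_j)|^2\lesssim\delta/\Delta .$$
By (6) each term on the left is at least $-c\delta/\Delta$, so each is at most $c\delta/\Delta$. In the original coordinates this gives $p(y_i)-\langle v_j,y_i\rangle\lesssim\delta$.

Choose $i$ in the class with $|X_i|$ least. By (F2), all the sets $X_j\cap Q$ of the class lie in $Y'=X(Q,y_i,c\delta)$. By (5) and (F1), $|Y'|\lesssim|X_i|$. By (5) and (F3), all the $X_j$ lie in $Y'+c(Y'-Y')$, whose volume is $\lesssim|X_i|$. This set contains the disjoint sets $R_j$, each of volume $\gtrsim|X_i|$. Hence the class has $O(1)$ members. ∎

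In a nonterminal iteration $\rho^{-1}<|y_h|\le2\sqrt k$, so $w(Q,y_h)\approx1$. Taking $Y=Q$ and $\Delta=1$ gives
$$\#\{h:\delta_h=\delta\}\lesssim\delta^{-(k-1)/2}. \tag{7}$$

### (III) CELLS

Put $\tau=c_0\sigma$, where $c_0\le1$ is a small constant, depending only on $k$ and $\rho$, to be fixed in (IV). In (III) and (IV) we fix a scale $\delta\le\tau/2$ and set
$$\Delta=\delta/\tau\le\tfrac12,\qquad \Sigma=\{y\in2\sqrt kB:\ |p(y)-1|\le2\delta\}.$$
All iterates of scale $\delta$ lie in $\Sigma$. For $y\in R^k$ define
$$d_y(v)=p(y)-\langle v,y\rangle,\qquad Y(y)=X(Q,y,\Delta),\qquad \|b\|_y=w(Y(y),b)/\Delta .$$
Each $\|\cdot\|_y$ is a norm. For $y\in\Sigma$ we have $\|y\|_y=1$, because $0\in Q$ and $d_y(0)\ge\Delta$. The balls of these norms play the role that Macbeath regions have in convex approximation [14, 15].

PROPOSITION 4. *If $\|y'-y\|_y\le\frac12$, then for all $v\in Q$*
$$\tfrac12(d_y(v)-\Delta)\le d_{y'}(v)\le\tfrac32d_y(v)+\Delta. \tag{8}$$
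*The norms $\|\cdot\|_y$ and $\|\cdot\|_{y'}$ agree within a factor 3.*

*Proof.* Take $v^*\in Q$ with $d_y(v^*)=0$, and put $d=d_y(v)$. The point $v^*+\frac{\Delta}{\Delta+d}(v-v^*)$ lies in $Y(y)$, so $|\langle v-v^*,y'-y\rangle|\le(\Delta+d)/2$. Hence
$$\tfrac12(d-\Delta)\le d_{y'}(v)-d_{y'}(v^*)\le\tfrac12(3d+\Delta).$$
Choosing $v$ with $d_{y'}(v)=0$ shows that $0\le d_{y'}(v^*)\le\Delta/2$, and (8) follows. Thus $Y(y)\subset X(Q,y',3\Delta)$ and $Y(y')\subset X(Q,y,3\Delta)$. Now apply (F1). ∎

Choose a maximal family of points $a_i\in\Sigma$ such that the balls
$$B_i=\{y:\|y-a_i\|_{a_i}\le1/40\}$$
are disjoint. The family is finite, because $\Sigma$ is bounded and each $B_i$ contains the Euclidean ball of radius $\Delta/(80\rho)$ about $a_i$. Write $\|\cdot\|_i=\|\cdot\|_{a_i}$ and $Y_i=Y(a_i)$, and define the *cells*
$$C_i=\{y\in\Sigma:\|y-a_i\|_i\le1/4\}.$$

The cells cover $\Sigma$. Indeed, for $y\in\Sigma$ the ball $\{y':\|y'-y\|_y\le1/40\}$ meets some $B_i$. Two applications of Proposition 4 give $\|\cdot\|_i\le9\|\cdot\|_y$, so $\|y-a_i\|_i\le1/40+9/40$.

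If $y\in C_i$, then $X(Q,y,2\delta)\subset Y(y)\subset X(Q,a_i,3\Delta)$. The last set has width $\approx\Delta$ in the direction $y$, since $3/4\le\|y\|_i\le5/4$. Proposition 3 now gives
$$\#\{h:\delta_h=\delta,\ y_h\in C_i\}\lesssim\sigma^{-(k-1)/2}. \tag{9}$$

### (IV) CELLS THAT CONTAIN BETTER POINTS

We attach to each cell an affine map that does not depend on $\psi$ or $g$.

PROPOSITION 5. *There are invertible affine maps $H_i$, whose coefficients differ from those of the identity by $O(\tau)$, and index sets $N(i)$ with $\#N(i)\lesssim1$, such that*
$$H_jH_i^{-1}(C_i)\subset D\qquad\text{whenever } j\notin N(i).$$

*Proof.* Let $v_i$ now denote the centroid of $Y_i$. Put $M=6\rho\sqrt k$ and
$$U_i(t)=t+\tau\,(M+\langle v_i,t\rangle)\,a_i,\qquad H_i(t)=U_i\big(|Y_i|^{\delta}\,t\big).$$
By (F1), $\Delta^k\lesssim|Y_i|\lesssim1$. Hence $\delta\,\big|\log|Y_i|\big|\lesssim\tau\Delta\log(1/\Delta)\lesssim\tau$, and $U_i$ and $H_i$ are within $O(\tau)$ of the identity. We fix $c_0$ so small that:

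- $\tau M\le1/8$;
- the linear parts of $U_i$ and $H_i$ have determinant at least $1/2$;
- $U_i^{-1}(\Sigma)\subset3\sqrt kB$;
- all the numbers $(|Y_j|/|Y_i|)^\delta$ lie in $[\frac12,2]$.

Let $y\in C_i$ and put $t=U_i^{-1}(y)$, $\lambda=(|Y_j|/|Y_i|)^\delta$ and $y'=H_jH_i^{-1}(y)=U_j(\lambda t)$. Then
$$t=y-\tau\alpha\,a_i,\qquad y'=\lambda t+\tau\alpha' a_j,$$
where $\alpha=M+\langle v_i,t\rangle$ and $\alpha'=M+\lambda\langle v_j,t\rangle$ both lie in $[0,2M]$. In particular $\tau\alpha\le1/4$.

We first bound $p(t)$. Take $v^*\in Q$ with $d_{a_i}(v^*)=0$. Since $\|(2y-a_i)-a_i\|_i\le\frac12$, inequality (8) gives
$$p(2y-a_i)\le\langle v^*,2y-a_i\rangle+\Delta\le2p(y)-p(a_i)+\Delta\le1+6\delta+\Delta .$$
Now $t=(1-2\tau\alpha)y+\tau\alpha(2y-a_i)$ and $\tau\Delta=\delta$. By sublinearity, $p(t)\le1-\tau\alpha+c\delta$. Therefore
$$\begin{aligned}p(y')&\le\lambda(1-\tau\alpha)+\tau\alpha'+c\delta\\&=1+(1-\tau M)(\lambda-1)-\lambda\tau\langle v_i-v_j,t\rangle+c\delta.\end{aligned} \tag{10}$$

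Put $m=1+d_{a_i}(v_j)/\Delta$, which depends only on $i$ and $j$. We have $t=(1-\tau\alpha)t'$, where $t'=a_i+(y-a_i)/(1-\tau\alpha)$ satisfies $\|t'-a_i\|_i\le1/3$. By (8) and $d_{a_i}(v_i)\le\Delta$,
$$\langle v_i-v_j,t'\rangle=d_{t'}(v_j)-d_{t'}(v_i)\ge\Delta(m-7)/2 .$$
Since $3/8\le\lambda(1-\tau\alpha)\le2$, it follows that $\lambda\tau\langle v_i-v_j,t\rangle\ge\delta(m/6-7)$. Also $(1-\tau M)(\lambda-1)=\kappa\log\lambda$ for some $\kappa\in[\frac12,2]$. So (10) becomes
$$\frac{p(y')-1}{\delta}\le\kappa\log\frac{|Y_j|}{|Y_i|}-\frac m6+c. \tag{11}$$
On the other hand, (F2) and (F1) give
$$Y_j\subset X(Q,a_i,(k+1)m\Delta),\qquad |Y_j|\le((k+1)m)^k|Y_i|. \tag{12}$$

Suppose that $y'\notin D$, so that the right side of (11) is positive. By (12), $m/6<2k\log((k+1)m)+c$, which bounds $m$. Also $\log(|Y_j|/|Y_i|)\ge-c$. Thus, for a constant $c_2$,
$$m\le c_2\qquad\text{and}\qquad|Y_j|\ge|Y_i|/c_2. \tag{13}$$
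Let $N(i)$ be the set of $j$ satisfying (13). It remains to bound its size.

For $j\in N(i)$, (12) shows that $Y_j$ lies in $X(Q,a_i,(k+1)c_2\Delta)$, and by (13) and (F1) it has comparable volume. By (F3) and (F1), $\|\cdot\|_j\approx\|\cdot\|_i$. In particular $\|a_j\|_i\lesssim\|a_j\|_j=1$. So, in the single norm $\|\cdot\|_i$, the disjoint sets $B_j$ with $j\in N(i)$ each contain a ball of radius $\gtrsim1$, and all lie in one ball of radius $\lesssim1$. Comparing volumes gives $\#N(i)\lesssim1$. ∎

Now consider the events
$$\mathcal A_i=\{g\in\mathcal G_\sigma:\ \text{some }y\in C_i\text{ has }g(y)\in Z\text{ and }g(y)\prec z(g)\}.$$
These are Lebesgue measurable. Indeed, $\min(P_g)$ is lower semicontinuous in $g$. Each further stage of the lexicographic minimization has a value that is lower semicontinuous in $g$ and in the upper bounds supplied by the earlier stages. Hence $z(g)$ is a Borel function, and $\mathcal A_i$ is the projection of a Borel set.

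Many of the events $\mathcal A_i$ can occur together. We show that after composition with the maps $H_i$ only boundedly many can. The idea is related to the non-crossing property of displacement interpolation [16].

PROPOSITION 6. *For $g$ uniform on $\mathcal G_\sigma$, we have $\sum_i\Pr(\mathcal A_i)\lesssim1$.*

*Proof.* Put $\mathcal A_i'=\{g\circ H_i:g\in\mathcal A_i\}$. Suppose that one affine map belongs to $\mathcal A'_j$ for all $j$ in a set $J$. Write it as $g_j\circ H_j$ with $g_j\in\mathcal A_j$. Choose $i\in J$ for which $z(g_i)$ is least, and take $y\in C_i$ with $g_i(y)\in Z$ and $g_i(y)\prec z(g_i)$.

If some $j\in J$ were outside $N(i)$, Proposition 5 would give
$$g_i(y)=g_j(H_jH_i^{-1}y)\in Z\cap g_j(D).$$
Then $z(g_j)\preceq g_i(y)\prec z(g_i)$, contrary to the choice of $i$. So $J\subset N(i)$, and no affine map lies in more than $c$ of the sets $\mathcal A'_i$.

These sets all lie in $\mathcal G_{c\sigma}$. The map $g\mapsto g\circ H_i$ is linear on the space $R^{k^2+k}$ of affine maps. Its determinant is the $k$th power of the determinant of the linear part of $H_i$, and so is at least $2^{-k}$. Consequently
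$$\sum_i|\mathcal A_i|\le2^k\sum_i|\mathcal A_i'|\lesssim|\mathcal G_{c\sigma}|\lesssim|\mathcal G_\sigma|.\qquad∎$$

### (V) PROOF OF THEOREM 1

(i) The finite case was noted after (3). If the run is infinite, (4) and (7) imply $\delta_h\to0$ and $p(y_h)\to1$. So every cluster point of $\{z_h\}$ is feasible. It is optimal by (3) and lower semicontinuity.

(ii) Each nonterminal iteration uses $k+1$ subproblems. Sum (7) over the powers of 2 exceeding $\varepsilon/2$.

(iii) By (7), the scales $\delta>\tau/2$ contribute $O(\sigma^{-(k-1)/2})$ iterations in total. Fix a scale $\delta\le\tau/2$. By (3), an iterate of this scale either equals $g^{-1}(z(g))$ or lies in a cell $C_i$ with $g\in\mathcal A_i$. The former iterates all lie in one cell. By (9), the number of iterations of scale $\delta$ is at most
$$c\,\sigma^{-(k-1)/2}\Big(1+\sum_i\mathbf 1_{\mathcal A_i}(g)\Big). \tag{14}$$
By Proposition 6 this has mean $O(\sigma^{-(k-1)/2})$. There are $O(\log(2\sigma/\varepsilon))$ scales in $(\varepsilon/2,\tau/2]$. ∎

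CONSEQUENCE. *Under the hypotheses of Theorem 1, for almost every $g\in\mathcal G_\sigma$ the number of subproblems is $O(\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2)$ as $\varepsilon\to0$, with a constant depending on the problem and on $g$.*

*Proof.* The bound obtained by summing (14) increases as $\varepsilon$ decreases. For fixed $\sigma$ and $\varepsilon=2^{-2^j}$, Markov's inequality shows that it exceeds $j^22^j$ with probability $O(j^{-2})$. Apply the Borel–Cantelli lemma. ∎

### (VI) OPTIMALITY OF THE BOUNDS

Consider any method, possibly randomized, that knows $\psi$, $g$ and the initial data, and learns about $G$ only by solving subproblems.

THEOREM 2. *For each $k\ge2$ there are $\sigma_1,c>0$ with the following property. Let $0<\varepsilon\le\sigma\le\sigma_1$ and $g\in\mathcal G_\sigma$. Let $K=\{0\}$, $\varphi=\mathrm{Id}$ and $\psi(z)=-|z|^2$. Suppose that a method returns an $\varepsilon$-solution with probability at least $2/3$ for every convex body $G$ with $B/4\subset G\subset B/2$, whichever optimal solutions the subproblems return. Let it be started from regular simplices $P_1$ and $I_1$ inscribed in $B/4$ and $2B$ (so $\rho=4k$). Then on $G=B/4$ its expected number of subproblems is at least*
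$$c\,\sigma^{-(k-1)/2}\log(2\sigma/\varepsilon).$$

This matches Theorem 1(iii). With $\sigma=\varepsilon$ and $g=\mathrm{Id}$ it matches Theorem 1(ii), so a logarithmic bound is impossible without perturbation.

*Proof.* On the unit sphere, $q(e)=|g(e/4)|^2$ equals $1/16$ plus a quadratic polynomial with coefficients $O(\sigma)$. Let $e_0$ maximize $q$, and put $\chi(e)=|e-e_0|$. Taylor's formula along great circles gives $q(e)\ge q(e_0)-c\sigma\chi(e)^2$. For small $\sigma_1$, the derivative of $r\mapsto|g(re/4)|^2$ is $\approx1$ on $[1,2]$.

For each unit vector $e$ with $\chi(e)\ge\sqrt{\varepsilon/\sigma}$ put
$$\eta=C\sigma\chi(e)^2,\qquad G_e=\operatorname{conv}\big(B/4\cup\{(1+\eta)e/4\}\big).$$
Here $C$ is a large constant, and $\sigma_1$ is then chosen with $8C\sigma_1\le1$. Thus $\eta\le1/2$ and $G_e\subset B/2$. An $\varepsilon$-solution $y$ for $B/4$ has $|g(y)|^2\le q(e_0)+c\varepsilon$. One for $G_e$ has $|g(y)|^2\ge q(e)+\eta/c$. For $C$ large enough, no point satisfies both inequalities.

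On $B/4$, a subproblem with unit direction $u$ returns $u/4$. Let it return the same point on $G_e$ unless $(1+\eta)\langle u,e\rangle>1$, in which case we say that $u$ *detects* $e$. Runs on $B/4$ and $G_e$ with the same random choices coincide until $e$ is detected. So the run on $B/4$ detects each $e$ with probability at least $1/3$.

Give the set of admissible $e$ the measure $\mu$ with density $\chi^{1-k}$ relative to surface area. Its total mass is $\gtrsim\log(2\sigma/\varepsilon)$. If $u$ detects $e$, then
$$|u-e|<\sqrt{2\eta}=\sqrt{2C\sigma}\,\chi(e)\le\chi(e)/2.$$
Hence $\chi(e)\approx\chi(u)$ and $|u-e|\lesssim\sqrt\sigma\,\chi(u)$. One subproblem therefore detects a set of $\mu$-measure $O(\sigma^{(k-1)/2})$. Integrating the detection probability with respect to $\mu$ proves the bound. ∎

## 5. Applications

**I.** In Example 1, let $G$ be compact and convex and let the $f_j$ be continuous and convex, with known bounds. Rescale them so that $\varphi=(f_1,\dots,f_k)$ takes values in $[-\frac12,-\frac14]^k$, and take $K=R^k_+$. For any $x^0\in G$,
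$$P_1=\varphi(x^0)+K,\qquad I_1=\{v\le0:\ \textstyle\sum_j|v_j|\le2\}$$
are initial data whose conditioning depends only on $k$. Each subproblem minimizes a nonnegative combination of the $f_j$.

Draw $g$ uniformly from the maps in $\mathcal G_\sigma$ whose matrix has nonnegative entries. This preserves monotonicity, and multiplies the mean in Theorem 1 by at most $2^{k(k-1)}$. Let $\psi$ be nondecreasing and $L$-Lipschitz on $Z$. By Proposition 1(b) we obtain $x\in G$ within $2\sqrt kL\varepsilon$ of the minimum of $\psi(g(\varphi(x)))$, after an expected
$$O\big(\sigma^{-(k-1)/2}\log(2\sigma/\varepsilon)\big)$$
convex programs. The constant depends only on $k$. This covers products and sums of products of positive convex functions, with each factor replaced by its positive part to define $\psi$ on all of $Z$. If $\psi$ is also quasiconcave, Proposition 1(a) gives the same count for any compact $G$, for instance a combinatorial family over which weighted sums can be minimized.

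**II.** In Example 2, use the same scaling and the same distribution of $g$. Let $f_1$ be the objective, and write the additional constraints as $(f_2,\dots,f_k)(x)\in F$, where $F$ is closed and $F-R_+^{k-1}\subset F$. Put $\psi(z)=z_1$ if $(z_2,\dots,z_k)\in F$, and $\psi(z)=+\infty$ otherwise. This function is lower semicontinuous and nondecreasing.

From the output $y$, the convex combination used in Proposition 1(b) gives $x\in G$ with $\varphi(x)\le y/(1+\varepsilon)$. Each coordinate of $g(\varphi(x))$ therefore exceeds that of $g(y)$ by at most $2\varepsilon$. If the perturbed problem is feasible, $x$ is within $2\varepsilon$ of its optimal value and satisfies its additional constraints up to $2\varepsilon$ in each coordinate. The expected number of convex programs is as in I, however many constraints define $F$. Unlike Algorithm 2 of [1], which returns feasible points, this gives only approximate feasibility. In exchange it needs neither a regularity assumption nor convexity of the complement of $F$.
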